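# Task-Aware Precision Graphs: Trading Edges for Filter Order up to the Walk-Summability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint precision neural networks learn a graph that serves a task while staying near the precision matrix of the data. We study what such a graph gains, and what it costs, when the task is itself a filter of the true precision. On the true graph, smooth low-pass tasks can require filter order $\sqrt\kappa$, where $\kappa$ is the condition number. For walk-summable models, smooth tasks with boundedly many cutoffs, and fixed operator-norm accuracy, we show that any order $K$ above a constant suffices after editing $O(N_{\rm eff}(K^{-2}))$ entries, where $N_{\rm eff}$ is the effective dimension. For bounded filters on positive definite shifts, this count is optimal on vertex-transitive, diagonally dominant models whose task separates two bands well below $K^{-2}$. It is $N/K$ on a ring of $N$ nodes, $N\log K/K^2$ on the two-dimensional torus, and $N/K^2$ in higher dimensions. The likelihood cost is at most of order the total variance divided by $K^2$, which is sharp on the ring. A single task-agnostic graph serves all integral Lipschitz filters with order $O(\log\kappa)$, which is optimal in the worst case. Finally, walk-summability is a sharp threshold. Arbitrarily close to it lie degree-four models on which every network needs $\Omega(\sqrt\kappa/\log\kappa)$ hops, on every graph, provided its average degree, width and gain are polynomial in $\kappa$.

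## I. Introduction

Many operations on correlated data are spectral filters of the covariance. Examples are denoising, diffusion, and the extraction of leading principal components. Covariance neural networks [2] and precision neural networks (PNNs) [1] implement such operations by exchanging messages on a graph. The precision graph is attractive because it is often sparse. However, the leading principal components correspond to its smallest eigenvalues, and separating them can take a number of hops proportional to the square root of the condition number.

Cavallo, Rey, Marques and Isufi [1] propose to learn the graph together with the network, using a graphical lasso term to keep it close to the data. Their analysis treats the departure from the true precision as a bias. Their experiments, with filters of order one or two, support the view that structure learning and task learning need not conflict. This leaves a basic question open. Suppose that the task is generated by the true precision, so that there is no mismatch to repair. Can another graph still do much better? If so, how many edges must change, and how much likelihood is lost?

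We show that the gain can be unbounded, and we determine its price. The contributions are as follows.

**(C1) Few edits give low order.** For every walk-summable precision and every smooth task, we construct a positive definite graph on which a filter of order $K$ performs the task. At fixed smoothness and accuracy, the number of edits is bounded by the effective dimension at scale $K^{-2}$, up to a constant (Theorem 1).

**(C2) Matching lower bounds.** For bounded filters and low-frequency tasks, the number of edits is optimal on vertex-transitive, diagonally dominant models. The likelihood cost is optimal on the ring, where structure and task provably conflict (Theorem 2).

**(C3) The value of knowing the task.** On the ring, at fixed accuracy, bounded filters need order $\sqrt\kappa$ on the true graph, $\log\kappa$ on the best task-agnostic graph, and a constant on a task-aware graph (Proposition 1 and Section V).

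**(C4) A threshold.** Just beyond walk-summability there are models on which learning a sparse graph saves at most a logarithmic factor, even for nonlinear networks of polynomial width and gain (Theorem 3).

Proofs are given in the appendices.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $\lesssim$ and $\asymp$ hide absolute constants, unless a subscript shows a dependence.

### A. Precision Filters and Networks

The data follow $\mathcal N(0,C_0)$ on $\mathbb R^N$, with precision $\Theta_0=C_0^{-1}$. We scale $\Theta_0$ so that its eigenvalues satisfy $0<\mu_1\le\dots\le\mu_N\le1$, and we put $\kappa=1/\mu_1$. This is the condition number when $\mu_N=1$.

A *shift* is a symmetric matrix $S$. A filter of order $K\ge1$ is $p(S)$, with $p$ a polynomial of degree at most $K$. For $S\succeq0$, we call the filter *bounded* if $|p|\le1$ on $[0,\max\{1,\|S\|\}]$. As in [1], the response is thus controlled on an interval containing both the true and the learned spectrum.

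A PNN with $L$ layers, order $K$ and width at most $F$ computes

$$X^{(l)}=\sigma_l\Big(\sum_{k=0}^K S^kX^{(l-1)}W_k^{(l)}\Big),\qquad X^{(0)}=x,\quad \Phi(x)=X^{(L)}\in\mathbb R^N .$$

Each $\sigma_l$ is entrywise and 1-Lipschitz, and may be the identity. The network uses $LK$ hops. Its *gain* is

$$\Lambda=\max\Big\{1,\ \prod_{l=1}^L\ \sup_{t\in\mathcal I}\Big\|\sum_k t^kW_k^{(l)}\Big\|\Big\},$$

where $\mathcal I$ is the smallest interval containing $0$ and the spectrum of $S$.

We measure the departure of $S$ from $\Theta_0$ in two ways. An *edit* changes one diagonal entry or one symmetric pair of off-diagonal entries. For $S\succ0$, the *likelihood cost* is the Kullback–Leibler divergence

$$\mathrm{KL}(S)=\tfrac12\big[\operatorname{tr}(C_0S)-\log\det(C_0S)-N\big].$$

### B. Walk-Summability and Effective Dimension

Let $\rho(\Theta_0)$ be the spectral radius of the matrix with zero diagonal and off-diagonal entries $|[\Theta_0]_{ij}|/\sqrt{[\Theta_0]_{ii}[\Theta_0]_{jj}}$. We call $\Theta_0$ *walk-summable* if $\rho(\Theta_0)\le1$. This is the notion of [3], with the boundary case included.

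Equivalently, replacing each off-diagonal entry by minus its modulus leaves a positive semidefinite matrix. All attractive models, diagonally dominant models and trees are walk-summable.

The *effective dimension* at scale $\eta>0$ is

$$N_{\rm eff}(\eta)=\sum_{i=1}^N\frac{\eta}{\eta+\mu_i}\le\min\{N,\ \eta\operatorname{tr}C_0\}.$$

It satisfies $N_{\rm eff}(a\eta)\le aN_{\rm eff}(\eta)$ for $a\ge1$.

### C. Tasks

A task is a map $x\mapsto h(\Theta_0)x$. We measure its smoothness on a warped frequency axis.

**Definition 1.** Let $\nu$ be a finitely supported probability measure on $(0,\infty)$, whose atoms we call cutoffs, and let

$$\omega(\mu)=\int\frac{\mu}{\mu+\tau}\,d\nu(\tau).$$

For $V\ge1$, the class $\mathcal H(V,\nu)$ consists of all $h:[\mu_1,1]\to[-1,1]$ with $|h(\mu)-h(\mu')|\le V|\omega(\mu)-\omega(\mu')|$.

Extending $h$ by constants to $[0,\infty)$ preserves this inequality. The following examples use a single cutoff $\tau$, as one checks by comparing derivatives.

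| Task | Response | $V$ |
|---|---|---|
| Wiener denoiser | $\tau/(\tau+\mu)$ | 1 |
| Heat kernel | $e^{-\mu/\tau}$ | 2 |
| Smoothed PCA projection, $j\ge1$ | $1/(1+(\mu/\tau)^j)$ | $4j$ |
| Normalized covariance, $\tau=\mu_1$ | $\mu_1/\mu$ | 4 |

Tasks with $j$ different cutoffs are covered together by averaging their measures, which multiplies $V$ by $j$.

The definition also covers all *integral Lipschitz* filters [4], meaning those with $|h|\le1$ and $|\mu h'(\mu)|\le P$, where $P\ge1$. Let $\nu$ be uniform on $\{2^{-j}:0\le j\le J\}$, with $J=\lceil\log_2\kappa\rceil$. Every $\mu\in[\mu_1,1]$ is within a factor two of a cutoff, so $\mu\omega'(\mu)\ge2/(9(J+1))$. All these filters therefore lie in the single class

$$\mathcal H\big(5P(J+1),\nu\big).\tag{1}$$

## III. Constructing the Graph

A bounded filter of order $K$ is nearly constant on eigenvalues much smaller than $K^{-2}$. The construction moves the relevant eigenvalues apart while nearly preserving the eigenvectors. It takes a scale $\eta\asymp_{V,\varepsilon}K^{-2}$ and a tolerance $\delta$, where $\varepsilon$ is the target accuracy.

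**Step 1.** Form $\Theta_\eta=\Theta_0+\eta\,\omega(\Theta_0)$. This matrix has the eigenvectors of $\Theta_0$. The eigenvalues near the cutoffs, however small, now spread over an interval of length of order $\eta$.

**Step 2.** The correction $\eta\,\omega(\Theta_0)$ is generally dense. Under walk-summability, it is a sum of terms $bb^\top$ in which each $b$ has at most two nonzero entries. Select and reweight a few of these terms, and add them to $\Theta_0$, to obtain $S$ with

$$(1-\delta)\Theta_\eta\preceq S\preceq(1+\delta)\Theta_\eta.\tag{2}$$

The correction matters only at low frequencies, so about $N_{\rm eff}(\eta)/\delta^2$ terms suffice.

**Step 3.** Express $h$ as a function of the new eigenvalue $\mu+\eta\omega(\mu)$, and approximate that function by a polynomial.

The graph depends on the task only through $V$ and $\nu$. Step 2 uses the deterministic polynomial-time algorithm of [5].

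## IV. Theoretical Analysis

We first give the guarantee for the construction. We then prove lower bounds, and finally show that walk-summability cannot be relaxed.

### A. What a Few Edits Achieve

**Theorem 1.** *There are absolute constants $c_0\in(0,1)$ and $c_1\ge1$ with the following property. Let $\Theta_0$ be walk-summable, let $\varepsilon\in(0,1/2)$, and fix $\mathcal H(V,\nu)$. For an integer $K\ge c_1V/\varepsilon$, put*

$$\eta=\Big(\frac{c_1V}{\varepsilon K}\Big)^2,\qquad\delta=\frac{c_0\,\varepsilon}{V\log(e/\varepsilon)}.$$

*Then there is a shift $S\succeq\Theta_0$ such that:*

1. *$S$ is obtained from $\Theta_0$ by $\lesssim N_{\rm eff}(\eta)/\delta^2\lesssim_{V,\varepsilon}N_{\rm eff}(K^{-2})$ edits.*
2. *For every $h\in\mathcal H(V,\nu)$, some bounded filter of order $K$ satisfies $\|p(S)-h(\Theta_0)\|\le\varepsilon$.*
3. *$\|S-\Theta_0\|\le2\eta+\delta$, and $\mathrm{KL}(S)\lesssim\eta\operatorname{tr}(C_0)/\delta\lesssim_{V,\varepsilon}\operatorname{tr}(C_0)/K^2$.*

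For a task with fixed $V$, the required order depends on neither $N$ nor $\kappa$. The shift is a valid precision matrix with $\|S\|\le3$, so it is feasible for the joint problem of [1] once the spectral cap there is at least 3.

For connected, diagonally dominant graphs, the edit count has a simple bound.

**Corollary 1.** *Suppose also that $\Theta_0$ is diagonally dominant, that its graph is connected, and that its nonzero off-diagonal entries have modulus at least $\theta$. Then the number of edits is $\lesssim_{V,\varepsilon}1+N/(K\sqrt\theta)$.*

For fixed $\theta$, $V$ and $\varepsilon$, a number of edits equal to any small fraction of $N$ thus yields a constant order. The guarantee extends to networks and to estimated precisions.

**Corollary 2.** *Work in the setting of Theorem 1.*

*(a) Let $\Phi_0$ be a network on $\Theta_0$ with $L$ layers and width $F$, whose scalar filters all lie in $\mathcal H(V,\nu)$ and whose nonlinearities are 1-Lipschitz and vanish at zero. Then a PNN $\Phi$ of order $K$ on $S$, with the same depth and width, satisfies $\|\Phi(x)-\Phi_0(x)\|\le LF^L\varepsilon\|x\|$ for all $x$.*

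*(b) Let $\hat\Theta\preceq I$ be walk-summable, with $e^{-\delta}\Theta_0\preceq\hat\Theta\preceq e^{\delta}\Theta_0$. Applying the construction to $\hat\Theta$ gives items 1 and 2, with edits counted from $\hat\Theta$ and error $2\varepsilon$. Such an estimate is obtained from $O(N/\delta^2)$ samples with probability at least $1-2e^{-N}$, whatever the value of $\kappa$.*

### B. Optimality

A *band* is an orthonormal family of eigenvectors of $\Theta_0$. The next result applies to any task that separates two low-frequency bands.

**Theorem 2.** *Take two bands, each with at least $n_b$ members and with eigenvalues at most $\bar\tau$. Suppose that $h\ge3/4$ on the first band and $h\le1/4$ on the second. Let $K\le1/(30\sqrt{\bar\tau})$. Let $p$ be a bounded filter of order $K$ on a shift $S\succ0$, such that the mean of $\|p(S)v-h(\Theta_0)v\|^2$ over each band is at most $1/100$.*

*(a) The likelihood cost satisfies*

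$$\mathrm{KL}(S)\ge\frac{n_b}{1600\,K^2\bar\tau}.$$

*(b) Suppose that $\Theta_0$ is diagonally dominant, and let $G=(\Theta_0+K^{-2}I)^{-1}$. Let $B\ge1$ satisfy $\min_iG_{ii}\ge\operatorname{tr}G/(BN)$, and $\max_i\Pi_{ii}\le B\operatorname{tr}\Pi/N$ for the projector $\Pi$ onto each band. Then the number of edits is at least*

$$\frac{N_{\rm eff}(K^{-2})}{2304\,B^2}.$$

The accuracy hypothesis holds whenever $\|p(S)-h(\Theta_0)\|\le1/10$. If the weighted graph is vertex-transitive and the bands are unions of eigenspaces, then $B=1$. In that case Theorems 1 and 2 determine the least number of edits up to a factor depending only on $V$ and $\varepsilon$, for $\varepsilon\le1/10$ and $c_1V/\varepsilon\le K\le1/(30\sqrt{\bar\tau})$. The edits in the lower bound may have any sign and size that keep $S$ positive definite.

We next consider a graph chosen without knowing the task. By (1) and Theorem 1, for walk-summable $\Theta_0$ with $\kappa\ge2$, one graph with $O_{P,\varepsilon}(N\log^2\kappa)$ edits serves every integral Lipschitz filter with order $O_{P,\varepsilon}(\log\kappa)$. Even a dense graph cannot do better in general.

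**Proposition 1.** *Suppose that $\Theta_0$ has eigenvalues $\lambda_1<\dots<\lambda_J$ with $\lambda_{j+1}\ge e^2\lambda_j$. Suppose that bounded filters of order $K$ on one shift $S\succeq0$ approximate every integral Lipschitz task with $P=1$ to operator-norm error $1/20$. Then $K\ge(J-1)/7$.*

### C. Nonlinear Networks and the Threshold

The last result allows nonlinear networks and arbitrary symmetric shifts. All original weights may change, and the shift may contain hubs.

**Theorem 3.** *Let $r$ be a positive multiple of 3, and let $\gamma\in[0,1/2]$. There is a precision $\Theta_0$ with $N=r2^{r-1}$, $\kappa=100r^2$, maximum degree at most four and $\rho(\Theta_0)\le1+\gamma$, whose spectrum does not depend on $\gamma$, for which the following holds. Let $h(\mu)=\mu_1/\mu$, and let $\Phi$ be a PNN on a shift $S$ with*

$$\|\Phi(x)-h(\Theta_0)x\|\le\|x\|/10\quad\text{for all }x.$$

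*(a) If $\gamma=0$ and $LK\le r/3$, then $S$ has at least $N/(450LK)$ edges that are absent from $\Theta_0$.*

*(b) If $\gamma>0$ and $S$ has at most $DN$ nonzero entries, where $D\ge1$, then*

$$LK\ge\frac{\gamma^2\sqrt\kappa}{90\log(DF\Lambda\kappa)}.$$

For $\gamma=0$, the model is a union of paths. Part (a) shows that nonlinearity does not improve the rate $N/K$ there.

Part (b) shows that the hypothesis $\rho\le1$ in Theorem 1 cannot be replaced by $\rho\le1+\gamma$ for any $\gamma>0$. Two models with the same spectrum and the same task can behave very differently. One admits constant order with $O(N)$ edges. The other needs nearly $\sqrt\kappa$ hops, an order that the true graph already achieves.

The dimension is exponential in $\sqrt\kappa$. It must at least be superpolynomial, since the dense shift $h(\Theta_0)$ has $D\le N$ and needs one hop.

## V. Examples

Let $\mathsf L$ be the Laplacian of a $d$-dimensional discrete torus, and let

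$$\Theta_0=\mathsf L/(4d+1)+\kappa^{-1}I.$$

Take $\kappa$ large, and let the side length be at least a large multiple of $\sqrt\kappa$. Consider the task $h(\mu)=\mu_1/\mu$ at accuracy $1/10$.

The eigenvalues in $[\mu_1,4\mu_1/3]$ and in $[4\mu_1,8\mu_1]$ give the two bands of Theorem 2, with $B=1$. The eigenvalues of $\mathsf L$ are $4\sum_{j\le d}\sin^2(\xi_j/2)$, with $\xi$ on a uniform grid. Comparing sums with integrals gives the following rates, for $K$ between a large constant and a small multiple of $\sqrt\kappa$. Constants depend on $d$.

| Dimension | Least number of edits for a bounded filter of order $K$ |
|---|---|
| $d=1$ | $\asymp N/K$ |
| $d=2$ | $\asymp N\log K/K^2$ |
| $d\ge3$ | $\asymp N/K^2$ |

For $d\ge2$, these counts exceed the $N/K^d$ edits needed to place a shortcut within $K$ hops of every node. The obstruction is electrical capacity rather than distance.

On the ring, the true graph needs order $\asymp\sqrt\kappa$. With $1\le m\le N$ edits, the best order is $\asymp\min\{\sqrt\kappa,N/m\}$. The ring also has $J\asymp\log\kappa$ in Proposition 1, so the best task-agnostic order is $\asymp\log\kappa$.

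The likelihood cost depends strongly on the dimension. For $d\ge3$, we have $\operatorname{tr}C_0\lesssim_d N$. The cost per node is then $O(K^{-2})$, so the structure is almost preserved.

On the ring, $\operatorname{tr}C_0\asymp n_b/\bar\tau\asymp N\sqrt\kappa$. In the same range of $K$, Theorems 1 and 2(a) therefore give

$$\inf\ \mathrm{KL}(S)/N\asymp\sqrt\kappa/K^2,$$

where the infimum is over shifts that support the task with a bounded filter of order $K$. A bounded cost per node thus forces $K\gtrsim\kappa^{1/4}$.

This conflict persists under the mean squared error. If $v_i$ are the eigenvectors of $\Theta_0$, then

$$\mathbb E\|p(S)x-h(\Theta_0)x\|^2=\sum_i\mu_i^{-1}\|p(S)v_i-h(\Theta_0)v_i\|^2.$$

The hypothesis of Theorem 2 holds once this error is at most $n_b/(100\bar\tau)$. On the ring, that is a constant fraction of $\mathbb E\|x\|^2$.

## VI. Related Work

The joint formulation comes from [1], whose bounds compare the same filter on a learned and a true precision. Here the filter changes with the graph, which is what allows the order to fall. Relative perturbations and integral Lipschitz filters are due to [4].

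The closest algorithmic precedents are the parallel solver of Peng and Spielman [8] and the Gaussian sampler of Cheng et al. [9]. For diagonally dominant matrices, they replace long random walks by a chain of logarithmically many sparse matrices, and they attain high accuracy. They do not provide one shift for a class of filters, or a sublinear number of edits.

Sparsifying a correction while retaining the base graph is the subgraph sparsification of Kolla et al. [7], built on [6]. We use the stable-rank theorem of Cohen, Nelson and Woodruff [5] as a black box. Spectral sparsification has also been applied to estimating attractive Gaussian models [13].

In graph learning, Gasteiger et al. [10] use a sparsified diffusion as the graph, and Barbero et al. [11] rewire while preserving locality and sparsity. Ravi [12] studies filter depth on a fixed graph, with some modes computed separately. We are not aware of earlier matching bounds between edits and filter order, or of the threshold in Theorem 3.

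Several proof ideas are classical. Lemma 2 follows Aleksandrov and Peller [14]. Lemma 3 combines known facts about functions of M-matrices [17] and factor width [16]. The cutoff in Theorem 2 is a discrete form of the capacity arguments of [18]. Theorem 3 uses the Feynman–Kitaev construction [19] and a low-rank plus sparse decomposition from the theory of matrix rigidity [20], [21].

## VII. Conclusion

Even when the true precision generates the task, a learned graph can reduce the filter order by an unbounded factor. For walk-summable models, the effective dimension bounds the number of edits and the total variance bounds the likelihood cost. The first bound is sharp on homogeneous, diagonally dominant models, and the second on the ring. Beyond walk-summability, the gain can disappear.

The results concern additive error, and the costs grow polynomially in $1/\varepsilon$. We construct the graph directly, and do not show that the alternating algorithm of [1] finds it. Whether it does, and whether Theorem 2(b) extends to nonlinear networks, remain open.

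## Appendix A. Auxiliary Lemmas

**Lemma 1** ([5, Section 4]). *Let $A=\sum_ea_ea_e^\top\preceq I$, with $\operatorname{tr}A\le k$ and $k\ge1$. For $\delta\in(0,1/2)$, there are weights $s_e\ge0$, of which $O(k/\delta^2)$ are nonzero, such that $\|\sum_es_ea_ea_e^\top-A\|\le\delta$.*

**Lemma 2.** *Let $u:\mathbb R\to[-1,1]$ be $\beta$-Lipschitz. Let $A,A'$ be symmetric, with $\|A-A'\|\le t\le1/\beta$. Then $\|u(A)-u(A')\|\lesssim\beta t\log(e/(\beta t))$.*

*Proof.* We use Peller's inequality [14, (4.3) and (4.9)]. It states that if $w$ is bounded and its Fourier transform is supported in $[-s,s]$, then

$$\|w(A)-w(A')\|\lesssim s\|w\|_\infty\|A-A'\|.$$

Fix a Schwartz function of integral one whose Fourier transform is supported in $[-1,1]$. Let $u_j$ be the convolution of $u$ with its dilation to bandwidth $2^j\beta$. Then $\|u_0\|_\infty\lesssim1$ and $\|u-u_j\|_\infty\lesssim2^{-j}$.

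Each of $u_0$ and $u_{j+1}-u_j$ therefore contributes $O(\beta t)$. Summing up to index $J$ gives the bound $O((J+1)\beta t+2^{-J})$. Take $J=\lceil\log_2(1/(\beta t))\rceil$. ∎

**Lemma 3.** *If $\Theta_0$ is walk-summable, then $\omega(\Theta_0)$ is a sum of terms $bb^\top$, where each $b$ has at most two nonzero entries.*

*Proof.* Let $A=I-\Theta_0$, and let $|A|$ be its entrywise modulus. The diagonal of $A$ is nonnegative, so walk-summability says that $I-|A|\succeq0$. The Perron–Frobenius theorem, applied to each connected component, gives a positive vector $u$ with $|A|u\le u$.

Expanding the resolvent gives

$$R:=I-\omega(\Theta_0)=\int\sum_{k\ge0}\frac{\tau}{(1+\tau)^{k+1}}A^k\,d\nu(\tau).$$

The coefficients are nonnegative and sum to one, so $|R|u\le u$. Put $z_{ij}=e_i/u_i-\operatorname{sgn}(R_{ij})e_j/u_j$. Comparing entries shows that

$$I-R=\sum_{i<j}|R_{ij}|u_iu_j\,z_{ij}z_{ij}^\top+\sum_i\Big(1-R_{ii}-\sum_{j\ne i}|R_{ij}|\frac{u_j}{u_i}\Big)e_ie_i^\top.$$

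Every coefficient is nonnegative. ∎

**Lemma 4.** *A bounded filter of order $K$ on $S\succeq0$ satisfies $\|(p(S)-p(0)I)y\|\le2K\sqrt{y^\top Sy}$ for all $y$.*

*Proof.* The interval on which $|p|\le1$ has length at least one, so Markov's inequality [15] gives $|p'|\le2K^2$ there. Hence

$$|p(t)-p(0)|\le\min\{2,2K^2t\}\le2K\sqrt t.$$

Apply the spectral theorem. ∎

## Appendix B. Proof of Theorem 1

Note that $\eta\le1$ and $\mu\omega'(\mu)\le1/4$. Assume first that $\eta\ge\mu_1$, so that $N_{\rm eff}(\eta)\ge1/2$.

**The graph.** Let $W=\eta\,\omega(\Theta_0)$, and write $W=\sum_eb_eb_e^\top$ using Lemma 3. Put $a_e=\Theta_\eta^{-1/2}b_e$. Then $\sum_ea_ea_e^\top\preceq I$. Since $\omega\le1$, its trace satisfies

$$\sum_i\frac{\eta\omega(\mu_i)}{\mu_i+\eta\omega(\mu_i)}\le N_{\rm eff}(\eta).$$

Lemma 1, with $k=2N_{\rm eff}(\eta)$, gives $\widetilde W=\sum_es_eb_eb_e^\top\succeq0$ with $m\lesssim N_{\rm eff}(\eta)/\delta^2$ terms, such that $S=\Theta_0+\widetilde W$ satisfies (2). Each term makes at most three edits. This proves item 1. Also, $\|S\|\le(1+\delta)(1+\eta)\le3$.

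**The cost.** By (2),

$$\widetilde W\preceq W+\delta\Theta_\eta\preceq2\eta I+\delta\Theta_0,$$

which bounds $\|S-\Theta_0\|$. The matrix $Y=C_0^{1/2}\widetilde WC_0^{1/2}$ has rank at most $m$, and $0\preceq Y\preceq2\eta C_0+\delta I$. Taking the trace on its range gives

$$\operatorname{tr}Y\le2\eta\operatorname{tr}C_0+\delta m\lesssim\eta\operatorname{tr}(C_0)/\delta.$$

Since $2\,\mathrm{KL}(S)=\operatorname{tr}Y-\log\det(I+Y)\le\operatorname{tr}Y$, item 3 follows.

**Change of frequency.** The function $f(\mu)=\mu+\eta\omega(\mu)$ is an increasing bijection of $[0,\infty)$. Let $g=h\circ f^{-1}$, so that $h(\Theta_0)=g(\Theta_\eta)$. We have

$$(\mu+2\eta)\omega'\le\tfrac14+2\eta\omega'\le2f',\qquad f+\eta\le\mu+2\eta.$$

Therefore $\omega'\le2(\log(f+\eta))'$. Integrating gives

$$|g(t)-g(t')|\le2V\,|\log(t+\eta)-\log(t'+\eta)|.\tag{3}$$

Relation (2) remains true after adding $\eta I$ to both $S$ and $\Theta_\eta$. The logarithm is operator monotone, so

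$$\|\log(S+\eta I)-\log(\Theta_\eta+\eta I)\|\le2\delta.$$

Apply Lemma 2 to $u(s)=g(e^s-\eta)$, extended by a constant below $\log\eta$. It is $2V$-Lipschitz by (3). For $c_0$ small enough, we obtain

$$\|g(S)-h(\Theta_0)\|\le\varepsilon/2.$$

**The polynomial.** Put $t=3\sin^2(\vartheta/2)$, so that $|dt/d\vartheta|\le\sqrt{3t}$. By (3), the even periodic function $\vartheta\mapsto g(t)$ has Lipschitz constant at most

$$\sup_{t\ge0}\frac{2V\sqrt{3t}}{t+\eta}=\frac{\sqrt3\,V}{\sqrt\eta}.\tag{4}$$

Convolve it with a Jackson kernel of degree at most $K$ [15]. The kernel is even, nonnegative and of mass one. The result is therefore a polynomial $p(t)$ of degree at most $K$, with $|p|\le1$ on $[0,3]$.

Jackson's estimate gives, on $[0,3]$,

$$|p-g|\lesssim\frac{V}{K\sqrt\eta}=\frac{\varepsilon}{c_1}.$$

For $c_1$ large enough, $|p-g|\le\varepsilon/2$. This proves item 2.

If $\eta<\mu_1$, take $S=\Theta_0$ and $g=h$. This function is constant below $\mu_1$ and satisfies $|h'(t)|\le V/(4t)$ almost everywhere above it. The Lipschitz bound $\sqrt3V/\sqrt\eta$ in (4) still holds, and the same approximation applies. ∎

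## Appendix C. Proofs of Corollaries 1 and 2

For diagonally dominant $\Theta_0$, define

$$\mathcal E(y)=\sum_{i<j}|[\Theta_0]_{ij}|(y_i-y_j)^2.$$

Diagonal dominance gives

$$\mathcal E(|y|)\le y^\top\Theta_0y.\tag{5}$$

**Corollary 1.** Fix a node $i$, a vector $y$ and an integer $k\le N$. Choose a connected set of $k$ nodes containing $i$. Some node $j$ in it has $y_j^2\le\|y\|^2/k$.

Apply Cauchy–Schwarz along a path from $i$ to $j$ inside this set. Together with (5), this gives

$$y_i^2\le\frac2k\|y\|^2+\frac{2k}{\theta}\,y^\top\Theta_0y.$$

Since $[(\Theta_0+\eta I)^{-1}]_{ii}=\max_{y\ne0}y_i^2/(y^\top(\Theta_0+\eta I)y)$, it follows that

$$\eta\,[(\Theta_0+\eta I)^{-1}]_{ii}\le2/k+2k\eta/\theta.$$

For $\eta\le\theta$, take $k=\min\{N,\lceil\sqrt{\theta/\eta}\,\rceil\}$ and sum over $i$. This yields $N_{\rm eff}(\eta)\le2+6N\sqrt{\eta/\theta}$. For $\eta>\theta$, the same bound follows from $N_{\rm eff}\le N$. Now use Theorem 1. ∎

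**Corollary 2(a).** Replace each scalar filter by its polynomial from Theorem 1. In the Frobenius norm, the linear part of each layer has norm at most $F$ in both networks, and the two linear parts differ by at most $F\varepsilon$.

The features of $\Phi_0$ after layer $l$ have norm at most $F^l\|x\|$. The errors therefore obey $e_l\le Fe_{l-1}+F^l\varepsilon\|x\|$, with $e_0=0$. This gives the claim. ∎

**Corollary 2(b).** The function $h\circ\exp$ is $V/4$-Lipschitz, and $\|\log\hat\Theta-\log\Theta_0\|\le\delta$. Lemma 2 gives $\|h(\hat\Theta)-h(\Theta_0)\|\le\varepsilon/2$. The two effective dimensions differ by a factor of at most $e^\delta$. Apply Theorem 1 to $\hat\Theta$.

With $O(N/\delta^2)$ samples, the sample covariance $\hat C$ satisfies

$$e^{-\delta/2}\hat C^{-1}\preceq\Theta_0\preceq e^{\delta/2}\hat C^{-1}$$

with probability at least $1-2e^{-N}$ [22, Theorem 4.6.1]. On this event, choose any walk-summable $\hat\Theta\preceq I$ that satisfies the same two inequalities. One exists, because $\Theta_0$ qualifies. Any such choice is within a factor $e^{\pm\delta}$ of $\Theta_0$. ∎

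## Appendix D. Proof of Theorem 2

On at least one of the two bands, $|h-p(0)|\ge1/4$ throughout. Fix that band, and let $\langle\cdot\rangle$ denote the mean over its members $v$. The accuracy hypothesis and Minkowski's inequality give

$$\big\langle\|(p(S)-p(0)I)v\|^2\big\rangle^{1/2}\ge\tfrac14-\tfrac1{10}=\tfrac3{20}.\tag{6}$$

**Part (a).** By (6) and Lemma 4, $\langle v^\top Sv\rangle\ge1/(200K^2)$.

Extend the band to an orthonormal eigenbasis $(v_i)$ of $\Theta_0$, and put $t_i=v_i^\top Sv_i/\mu_i$. These are the diagonal entries of $C_0^{1/2}SC_0^{1/2}$ in that basis. Hadamard's determinant inequality gives

$$2\,\mathrm{KL}(S)\ge\sum_i(t_i-1-\log t_i).$$

Each summand is nonnegative and is at least $t_i/2-\log2$. The mean of $t_i$ over the band is at least $\bar t=1/(200K^2\bar\tau)\ge4$. Therefore

$$2\,\mathrm{KL}(S)\ge n_b(\bar t/2-\log2)\ge n_b\bar t/4,$$

which is the claim.

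**Part (b).** Suppose that there are $m$ edits. Choose one index from each, and let $Z$ be the resulting set, so that $|Z|\le m$. Every vector $y$ that vanishes on $Z$ satisfies $y^\top Sy=y^\top\Theta_0y$. Put

$$\eta=K^{-2},\qquad\zeta=B^2m/N_{\rm eff}(\eta).$$

*A cutoff of small energy.* For $z\in Z$, let $\phi^z=|Ge_z|/G_{zz}$. By (5),

$$\mathcal E(\phi^z)+\eta\|\phi^z\|^2\le\frac{e_z^\top G(\Theta_0+\eta I)Ge_z}{G_{zz}^2}=\frac1{G_{zz}}\le\frac{BN\eta}{N_{\rm eff}(\eta)}.$$

Define $\phi=\min\{1,\max_{z\in Z}\phi^z\}$ entrywise, with $\phi=0$ if $Z$ is empty. Then $\phi=1$ on $Z$. Moreover,

$$\phi_i^2\le\sum_z(\phi_i^z)^2,\qquad(\phi_i-\phi_j)^2\le\sum_z(\phi_i^z-\phi_j^z)^2.$$

Summing these inequalities gives

$$\frac BN\big(\mathcal E(\phi)+\eta\|\phi\|^2\big)\le\eta\zeta.\tag{7}$$

*Cutting the eigenvectors.* For $v$ in the band, with eigenvalue $\mu$, let $\tilde v_i=(1-\phi_i)v_i$. This vector vanishes on $Z$. Expanding the quadratic form gives

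$$\tilde v^\top S\tilde v=\tilde v^\top\Theta_0\tilde v=\mu\|\tilde v\|^2-\sum_{i<j}[\Theta_0]_{ij}\,v_iv_j(\phi_i-\phi_j)^2.$$

We have $|\langle v_iv_j\rangle|=|\Pi_{ij}|/\operatorname{tr}\Pi\le B/N$ for all $i,j$. Hence (7) implies

$$\langle\tilde v^\top S\tilde v\rangle\le\bar\tau+\eta\zeta,\qquad\langle\|v-\tilde v\|^2\rangle\le\zeta.$$

*Conclusion.* Split $v=\tilde v+(v-\tilde v)$ in (6). Use Lemma 4 on the first part, and $\|p(S)-p(0)I\|\le2$ on the second. Then

$$\tfrac3{20}\le2K\sqrt{\bar\tau+\eta\zeta}+2\sqrt\zeta\le\tfrac1{15}+4\sqrt\zeta.$$

Thus $\zeta\ge1/2304$. ∎

## Appendix E. Proof of Proposition 1

Let $h_j(\mu)=\max\{0,1-|\log(\mu/\lambda_j)|\}$. These tasks are integral Lipschitz with $P=1$, and $\sum_jh_j^2\le1$. Let $p_j$ be their approximating filters.

Since $\|h_j(\Theta_0)\|=1$, the shift has a unit eigenvector $w_j$, with eigenvalue $t_j$, such that $|p_j(t_j)|\ge0.95$. Then $\|h_j(\Theta_0)w_j\|\ge0.9$.

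For $i\ne j$, it follows that $\|h_i(\Theta_0)w_j\|\le\sqrt{0.19}$, and hence $|p_i(t_j)|\le1/2$. Consequently, $|p_i(t_i)-p_i(t_j)|\ge0.45$.

Write $t_j=\max\{1,\|S\|\}\sin^2(\vartheta_j/2)$, with $\vartheta_j\in[0,\pi]$. In this variable, each $p_i$ is a trigonometric polynomial of degree at most $K$, bounded by one. Bernstein's inequality [15] gives $|\vartheta_i-\vartheta_j|\ge0.45/K$. Therefore $J-1\le\pi K/0.45\le7K$. ∎

## Appendix F. Proof of Theorem 3

**The model.** Let $\mathsf L_r$ be the Laplacian of the path on $r$ nodes, and put

$$\Theta_{\rm p}=\mathsf L_r/5+I/(100r^2).$$

Identify $\mathbb R^n$, where $n=2^{r-1}$, with $(\mathbb R^2)^{\otimes(r-1)}$. For $t<r$, let $U_t$ rotate the $t$-th factor by the angle $\gamma$. Put $O_1=I$, $O_{t+1}=U_tO_t$ and $O=\operatorname{diag}(O_1,\dots,O_r)$. Define

$$\Theta_0=O(\Theta_{\rm p}\otimes I_n)O^\top.$$

Its spectrum does not depend on $\gamma$. It has norm at most one, and $\mu_1=1/(100r^2)$.

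The diagonal blocks are multiples of the identity, and the blocks next to the diagonal are $-U_t/5$ and their transposes. Each row and column of $U_t$ has at most two nonzero entries, whose moduli sum to $\cos\gamma+\sin\gamma\le1+\gamma$. The degree is therefore at most four. Bounding row sums after dividing by the diagonal gives $\rho(\Theta_0)\le1+\gamma$.

Let $v,u\in\mathbb R^r$ be the unit-norm indicators of the first and last thirds of the path. The spectral gap of $\mathsf L_r/5$ is at least $4/(5r^2)$. Hence $\|h(\Theta_{\rm p})-\mathbf 1\mathbf 1^\top/r\|\le1/80$, and

$$u^\top h(\Theta_{\rm p})v\ge\tfrac13-\tfrac1{80}\ge\tfrac3{10}.\tag{8}$$

**Part (a).** For $\gamma=0$, the graph consists of $n$ disjoint paths. Suppose that $S$ has $m$ new edges. Some path contains at most $2m/n$ of their endpoints.

Let $Z$ be the set of nodes of that path within $LK$ steps of such an endpoint. Then $|Z|\le6mLK/n$. Place $u$ and $v$ on this path, and let $u'$ be $u$ with its entries on $Z$ set to zero.

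A walk in $S$ of length at most $LK$ from the support of $u'$ uses only original edges. It cannot reach the support of $v$, which is more than $r/3$ steps away. The accuracy hypothesis forces $\Phi(0)=0$, so $u'^\top\Phi(v)=0$. By (8),

$$\tfrac1{10}\ge u'^\top h(\Theta_0)v\ge\tfrac3{10}-\sqrt{3|Z|/r}.$$

Hence $|Z|\ge r/75$, and $m\ge N/(450LK)$.

**Part (b).** We may assume $LK<r$, since otherwise the claim is immediate.

*A test matrix.* Let $E_v=O(v\otimes I_n)$ and $E_u=O(u\otimes I_n)$. Both are isometries. For $z\sim\mathcal N(0,I_n)$, the accuracy hypothesis and (8) give

$$\mathbb E\big[(E_uz)^\top\Phi(E_vz)\big]\ge\big(\tfrac3{10}-\tfrac1{10}\big)n=n/5.\tag{9}$$

We bound the left side from above. It suffices to do so for smooth $\sigma_l$. Indeed, mollifying the nonlinearities preserves their Lipschitz bound, and the resulting networks converge uniformly to $\Phi$.

Let $\mathcal J$ be the Jacobian of $\Phi$ at $E_vz$, and let $Q=E_uE_v^\top$. Gaussian integration by parts shows that the left side of (9) equals $\mathbb E\operatorname{tr}(Q^\top\mathcal J)$.

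We have $\|Q\|=1$. A nonzero block of $Q$ equals $(3/r)U_{t-1}\cdots U_s$, with $t-s>r/3$. The rotations act on distinct tensor factors, and $\sin\gamma\le\cos\gamma$. Therefore

$$\max_{i,j}|Q_{ij}|\le\frac3r(\cos\gamma)^{r/3}\le\frac3re^{-\gamma^2r/6}.\tag{10}$$

*Removing hubs.* Put $\Delta=20\Lambda LF(K+1)Dr$. Let $H$ be the set of rows of $S$ with more than $\Delta$ nonzero entries, so that $|H|\le DN/\Delta$. Obtain $S'$ by setting these rows and the corresponding columns to zero. The spectrum of $S'$ lies in $\mathcal I$.

The Jacobian is a product $\mathcal J=\Gamma_LA_L\cdots\Gamma_1A_1$. Here $A_l$ is the linear part of layer $l$, and $\Gamma_l$ is diagonal with $\|\Gamma_l\|\le1$. Form $\mathcal J'$ by replacing $S$ with $S'$ in every $A_l$, while keeping the same $\Gamma_l$. Diagonalizing the shifts shows that $\|\mathcal J\|,\|\mathcal J'\|\le\Lambda$.

The range of $S-S'$ lies in the span of the vectors $e_i$ and $Se_i$, for $i\in H$. For $k\le K$, the identity

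$$S^k-S'^k=\sum_{j<k}S^j(S-S')S'^{\,k-1-j}$$

shows that the range of $S^k-S'^k$ lies in the span of $\{S^je_i:i\in H,\ 0\le j\le K\}$. Each $A_l$ thus changes by a matrix of rank at most $F(K+1)|H|$.

Telescoping over the layers gives $\operatorname{rank}(\mathcal J-\mathcal J')\le LF(K+1)|H|$. Since $N=rn$,

$$|\operatorname{tr}(Q^\top(\mathcal J-\mathcal J'))|\le2\Lambda LF(K+1)|H|\le n/10.\tag{11}$$

*The sparse part.* Each row of $\mathcal J'$ has at most $(\Delta+1)^{LK}$ nonzero entries and Euclidean norm at most $\Lambda$. Cauchy–Schwarz and (10) give

$$|\operatorname{tr}(Q^\top\mathcal J')|\le3n\Lambda(\Delta+1)^{LK/2}e^{-\gamma^2r/6}.\tag{12}$$

*Final bound.* Combining (9), (11) and (12) yields

$$30\Lambda(\Delta+1)^{LK/2}\ge e^{\gamma^2r/6}.$$

Since $30\Lambda\le\Delta$ and $LK\ge1$, it follows that $LK\log(\Delta+1)\ge\gamma^2r/9$. Finally, $LK<r$ gives $\Delta+1\le41DF\Lambda r^2\le DF\Lambda\kappa$. Substituting $r=\sqrt\kappa/10$ completes the proof. ∎
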